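\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\sff}{\mathsf{f}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{The Exact Stopping Distance of Regular LDPC Ensembles with Large Check Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relative stopping distance of a code ensemble is customarily estimated by the first zero $\alpha^*$ of its stopping set size spectral shape. This paper shows that the true value is strictly larger for every variable-regular, check-hybrid generalized low-density parity-check (GLDPC) ensemble that satisfies two mild conditions on the degrees and the local codes. The true value is then determined for $(q,s)$-regular LDPC ensembles, for every variable degree $q\ge3$ and every check degree $s$ that is sufficiently large in terms of $q$. For these ensembles the relative stopping distance converges in probability to a constant given by an explicit variational formula over finite trees. The constant can be computed to any precision from finite-dimensional problems, and it exceeds $\alpha^*$ by an amount of order $(\alpha^*)^2$.
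\end{abstract}

\section{Introduction}
Low-density parity-check (LDPC) codes \cite{Gallager} are defined by a sparse graph joining variable nodes (VNs) to check nodes (CNs). In a generalized LDPC (GLDPC) code, the CNs may be arbitrary linear block codes \cite{Tanner}. Over the erasure channel, iterative decoding of such a code fails exactly when the erased bits contain a nonempty \emph{stopping set} \cite{Di}. The size of the smallest one is the \emph{stopping distance} \cite{SV}. It plays the role for iterative decoding that the minimum distance plays for maximum likelihood decoding.

For random ensembles, the stopping distance has been studied through the expected number of stopping sets of each size. The exponent of this expectation, or \emph{spectral shape}, was found for LDPC ensembles in \cite{BM,OVZ}. Paolini, Flanagan, Chiani and Fossorier \cite{PFCF} gave a compact formula for GLDPC ensembles with a regular VN set and a hybrid CN set (see also \cite{FPCF}). The first zero $\alpha^*$ of the spectral shape is the usual figure of merit, but an expectation bounds the stopping distance only from below. The closest work in the other direction is by Rathi \cite{Rathi}, who evaluated the second moment for regular LDPC ensembles under a hypothesis on the location of its dominant term. To our knowledge, it was not known whether $\alpha^*$ is the relative stopping distance of a typical code, or whether that quantity has a limit.

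In this paper, it is first shown that $\alpha^*$ is \emph{not} the typical value, for every ensemble of \cite{PFCF} that meets two mild conditions (Theorem~\ref{thm:gap}). In particular, the hypothesis of \cite{Rathi} fails for stopping sets of relative size slightly above $\alpha^*$. The main result (Theorem~\ref{thm:main}) establishes the limit and gives its value for the $(q,s)$-regular LDPC ensemble, for all $q\ge3$ and $s\ge s_0(q)$. The threshold $s_0(q)$ is not made explicit.

The spectral shape is misleading because stopping sets come in exponentially large clusters, whose members differ by local modifications. We therefore count each cluster once, through a closure operation, and charge it the size of its smallest member. A closure consists of a rigid part and of small tree-shaped pieces. The pieces act as generalized CNs, so that the exact answer for an LDPC ensemble is given by a hybrid count with infinitely many CN types.

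Several of the ideas come from the study of random constraint satisfaction problems. Restricting a first moment to locally extremal solutions goes back at least to \cite{DB,KKKS}. Counting clusters to locate an exact threshold is the method of Ding, Sly and Sun \cite{DSS} for independent sets. Clusters are described by a profile of free trees in \cite{NSS}, and second moments are restricted to well-separated solutions in \cite{CP}. The last step is the small subgraph conditioning method \cite{RW,Janson}. The main new tools are the decomposition of Section~\ref{sec:formula} and the entropy inequality of Appendix~\ref{app:entropy}, which holds however many types of pieces are present.

\section{Preliminary Definitions}
The ensemble $\cM_n$ has $n$ VNs of degree $q\ge2$ and finitely many CN types. There are $m_t$ CNs of type $t$, each a binary linear code of length $s_t$ and minimum distance $r_t\ge2$ with no idle bits. The ratios $m_t/n>0$ are fixed and $\sum_t m_ts_t=qn$. VN sockets are joined to CN sockets by a uniformly random bijection, and parallel edges are counted with multiplicity. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$. Logarithms are natural and $h$ is the binary entropy function.

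A set of positions of a CN is a \emph{local stopping set} if the local decoder recovers none of them when exactly these positions are erased. The local decoder may be a bounded distance (BD) or a maximum \emph{a posteriori} (MAP) decoder. In either case, $\Phi^{(t)}(z)$ denotes the size enumerator of the local stopping sets, the empty set included. A set $S$ of VNs is a stopping set if its edges occupy a local stopping set at every CN. We write $N_w$ for the number of stopping sets of size $w$, and $d_{\rm s}$ for the stopping distance.

For $z>0$, let $P_z$ be the law under which the CNs independently choose local stopping sets, with probabilities proportional to $z^{\text{size}}$. Then
\begin{equation}\label{eq:first}
\E[N_w]=\binom nw\binom{qn}{qw}^{-1}z^{-qw}\prod_t\Phi^{(t)}(z)^{m_t}\;P_z\{\text{total size}=qw\}.
\end{equation}
The same identity counts the stopping sets whose local sets have a given property, if that property is added to the event. By \cite[Theorem~1]{PFCF}, the spectral shape $G(\alpha)=\lim\frac1n\log\E[N_{\alpha n}]$ is
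\begin{equation}\label{eq:G}
G(\alpha)=(1-q)h(\alpha)-q\alpha\log z+\sum_t\frac{m_t}{n}\log\Phi^{(t)}(z),\qquad z=\sff^{-1}(\alpha),
\end{equation}
where $qn\,\sff(z)$ is the mean total size under $P_z$. We put $\alpha^*=\inf\{\alpha>0: G(\alpha)\ge0\}$.

\section{A Strict Gap for Check-Hybrid GLDPC Codes}
\begin{theorem}[The spectral shape bound is not tight]\label{thm:gap}
Let $r=\min_t r_t$. Suppose that $(q-1)(r-1)>1$ and that some CN type $t$ has a local stopping set of size $s_t-1$. Then there is $\Delta>0$ such that $d_{\rm s}>(\alpha^*+\Delta)n$ w.h.p.
\end{theorem}
\begin{IEEEproof}
Taking $z=(w/n)^{1/r}$ in \eqref{eq:first}, and using $\binom{qn}{qw}\ge\binom nw^q$, gives $\E[N_w]\le(C(w/n)^{q-1-q/r})^w$ for a constant $C$. The exponent $q-1-q/r$ is positive. Hence $\alpha^*>0$, and $d_{\rm s}>\alpha_0n$ w.h.p.\ for some $\alpha_0>0$. The local sets of size $s_t-1$ give $G(1-\epsilon)\ge\epsilon\log(1/\epsilon)-O(\epsilon)$, so $\alpha^*<1$.

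Call a position of a local stopping set \emph{loose} if removing it leaves a local stopping set. Call a VN of a stopping set loose if all its edges end at loose positions. A loose VN without parallel edges can be removed from the stopping set. W.h.p.\ at most $\sqrt n$ VNs have parallel edges, and then a smallest stopping set has at most $\sqrt n$ loose VNs.

Let $w=\alpha n$ with $\alpha_0\le\alpha<1$, and let $z=\sff^{-1}(\alpha)$. Write $\theta(\alpha)qw$ for the mean number, under $P_z$, of CNs having a loose position. The function $\theta$ is continuous with values in $(0,1]$. By the Chernoff bound, the $P_z$-probability of fewer than $\theta qw/2$ loose positions is at most $e^{-\theta qw/8}$.

Suppose instead that a fraction $\theta'\ge\theta/2$ of the $qw$ positions is loose. These positions are joined to a uniformly random subset of the sockets of $S$. Such a subset is obtained by marking sockets independently with probability $\theta'$ and conditioning on an event of probability at least $1/(qw+1)$. For large $n$, the probability of at most $\sqrt n$ loose VNs is therefore at most $(qw+1)e^{-w(\theta/2)^q/8}$.

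It follows that the expected number of stopping sets of size $\alpha n$ with at most $\sqrt n$ loose VNs has exponent at most
\begin{equation}\label{eq:improved}
G(\alpha)-\frac{\alpha}{8}\left(\frac{\theta(\alpha)}2\right)^q .
\end{equation}
This continuous function is negative on $[\alpha_0,\alpha^*]$, and hence on $[\alpha_0,\alpha^*+\Delta]$ for some $\Delta>0$.
\end{IEEEproof}

Note that the first condition of Theorem~\ref{thm:gap} excludes only the case $q=r=2$. The second holds under BD decoding if $r_t<s_t$ for some $t$. It holds under MAP decoding if some local generator matrix has a column that is not repeated.

\section{Stopping Distance of Regular LDPC Codes}\label{sec:formula}
From now on $q\ge3$, and all $m=qn/s$ CNs are single parity-check codes of length $s$, so that $\Phi(z)=(1+z)^s-sz$. We assume that $s$ is large in terms of $q$, and put
\[
u=s^{-1/(q-2)} .
\]
Positive constants $c,C$, and the constants implied by $O(\cdot)$, depend only on $q$. The exceptions are the terms $O(\log n)$, $n^{O(1)}$ and $o(\cdot)$, which refer to $n\to\infty$ with everything else fixed. For $0<\alpha\le4u^q$ we have $\sff^{-1}(\alpha)=(1+O(u))\sqrt{\alpha/s}$, and \eqref{eq:G} gives
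\begin{equation}\label{eq:Gasym}
G(\alpha)=\frac{q-2}2\,\alpha\Big(\log\frac{\alpha}{eu^q}+O(u)\Big),\qquad
G'(\alpha)=\frac{q-2}2\log\frac\alpha{u^q}+O(u).
\end{equation}
In particular, $\alpha^*=(e+O(u))u^q$.

\subsection{Closures and Pieces}
For a set $F$ of VNs, let $N(F)$ be the set of adjacent CNs. The \emph{graph of $F$} consists of $F$, $N(F)$ and the edges between them.

\begin{definition}
The \emph{growth rule} adds to $F$ a VN having at least $q-1$ edges into $N(F)$. A set is \emph{closed} if the rule adds nothing to it. The \emph{closure} $\cl(S)$ is the smallest closed set containing $S$, and is obtained by applying the rule repeatedly.
\end{definition}

\begin{definition}
To \emph{prune} a graph is to delete all CNs of degree other than $2$, and then repeatedly to delete any node with at most one remaining edge. A VN of $F$ is \emph{plain} if it keeps all its $q$ edges when the graph of $F$ is pruned.
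\end{definition}

When VNs are cut out of the graph of $F$, we retain their edges as half-edges at the CNs, called \emph{legs}. Legs count as edges in degrees and in pruning.

\begin{definition}
Let $T$ be a finite connected bipartite multigraph, possibly with legs at its CNs, whose VNs have degree $q$ and whose CNs $a$ have degrees $1\le d(a)\le s$. A \emph{solution} of $T$ is a set $X$ of its VNs with two properties, where legs are regarded as edges to $X$: no CN has exactly one edge to $X$, and the growth rule started from $X$ reaches every VN of $T$. We call $T$ a \emph{piece} if
\begin{enumerate}
\item pruning $T$ deletes no CN that carries a leg;
\item no VN of $T$ keeps all its edges under pruning;
\item $T$ has a solution.
\end{enumerate}
The \emph{weight} $w(T)$ is the least size of a solution, and the \emph{surplus} is $j(T)=\sum_a(d(a)-2)$.
\end{definition}

Let $v,k,\ell$ be the numbers of VNs, CNs and legs of $T$, let $|T|=v+k$, and let $b=qv-v-k+1$ be its cycle rank. Then
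\begin{equation}\label{eq:euler}
j=\ell-(q-2)v-2+2b,\qquad \sum_a(d(a)-1)=v+\ell-1+b .
\end{equation}
The \emph{trivial piece} $T_0$ is a single CN with two legs. It is the only piece without VNs. The surplus of a set $F$ is defined likewise, as $j(F)=q|F|-2|N(F)|$. Each application of the growth rule increases the surplus by at least $q-2\ge1$.

\begin{lemma}\label{lem:structure}
Pieces have the following properties.
\begin{enumerate}
\item If $S$ is a stopping set, then it contains the plain VNs of $\cl(S)$. Cutting out these VNs leaves a disjoint union of pieces, and $S$ induces a solution of each.
\item If cutting out $P\subseteq F$ leaves a disjoint union of pieces, then $P$ is the set of plain VNs of $F$. If $F$ is also closed, then $P$ together with a solution of each piece is a stopping set with closure $F$.
\item At most $j(T)$ VNs of a piece lie outside any given solution, and $v(T)\le7j(T)$. A nontrivial piece therefore has $O(j(T))$ nodes, edges and legs.
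\item A piece which is a tree and has $j(T)<q$ has only one solution.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) At a CN of degree $2$ in the graph of $\cl(S)$, both edges or neither lead to $S$. A plain VN is joined through such CNs to a cycle all of whose CNs have degree $2$. If this cycle were outside $S$, the first of its VNs to be added by the growth rule would have had two edges to CNs not yet reached, which is impossible. So the plain VNs lie in $S$. Pruning never removes an edge of a plain VN, so it acts separately on the components left by cutting out these VNs. The growth rule also acts separately on them. This gives the three conditions for a piece.

2) A node deleted when its piece is pruned is also deleted when the graph of $F$ is pruned. The other nodes, together with $P$, span a graph of minimum degree at least $2$, and so they survive. This identifies the plain VNs. The second assertion follows from the definition of a solution.

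3) A solution has nonnegative surplus, so the growth rule adds at most $j=j(T)$ VNs to it. Each of them creates at most one CN of degree $1$. Thus there are at most $j$ such CNs, $\sum_a(d(a)-2)^+\le2j$, and at most $7j$ edges end at CNs of degree other than $2$. Let the deficiency be the number of edges lost by the VNs that are still present. After the first step of pruning it is at most $7j$. Deleting a VN, together with the CN on its last edge if there is one, lowers the deficiency by at least $(q-1)-1\ge1$. Each surviving VN contributes at least $1$ to the final deficiency. Hence $v\le7j$.

4) Let $X,X'$ be solutions with $R=X'\setminus X\ne\emptyset$. Every CN reached by $R$, but not by $X$ or a leg, has at least two edges to $R$. In a tree there are at most $|R|-1$ such CNs. So $X\cup X'$ has surplus at least $q|R|-2(|R|-1)\ge q$, and the growth rule can only increase it.
\end{IEEEproof}

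\subsection{The Formula}
Pieces are considered up to isomorphism, and automorphisms act on edges and legs as well as on nodes. Writing $(a)_i$ for the falling factorial, define
\begin{equation}\label{eq:W}
W_T=\frac{q^{\,k-qv}(q!)^v}{|\mathrm{Aut}\,T|}\prod_a(s-1)_{d(a)-1}.
\end{equation}
Let $B(y)=\sum_{i=0}^{q-2}\binom qi y^i$ and $\psi(p)=-p-(1-p)\log(1-p)$, and put
\begin{align}
\xi(p)&=\min_{y>0}\{\log B(y)-qp\log y\}-qh(p),\label{eq:xi}\\
\Theta(\varphi,\chi)&=\frac qs\,\psi(\chi)-(q-1)\psi(\varphi)+(1-\varphi)\,\xi\Big(\frac{\chi-\varphi}{1-\varphi}\Big).\notag
\end{align}

\begin{definition}
A \emph{profile} is a finitely supported nonnegative vector $\bx=(x_T)$ indexed by the pieces that are trees. We associate with it
\begin{equation}\label{eq:kappa}
\kappa=\frac1q\sum_T\ell(T)x_T,\quad \varphi=\kappa+\sum_Tv(T)x_T,\quad \chi=\frac sq\sum_Tk(T)x_T,\quad \alpha(\bx)=\kappa+\sum_Tw(T)x_T
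\end{equation}
and
\begin{equation}\label{eq:Sigma}
\Sigma(\bx)=\sum_Tx_T\log\frac{eW_T}{x_T}+(q-1)\kappa\log\frac\kappa e+\Theta(\varphi,\chi).
\end{equation}
The profile is \emph{admissible} if $\kappa\ge u^q$ and $\varphi\le4u^q$.
\end{definition}

For a closed set $F$ with $nx_T$ pieces of type $T$, the quantities $\kappa$ and $\varphi$ are the fractions of VNs that are plain and that lie in $F$, and $\chi$ is the fraction of CNs in $N(F)$. By Lemma~\ref{lem:structure}, such a set contains a stopping set of size $\alpha(\bx)n$.

\begin{theorem}[Stopping distance of regular LDPC ensembles]\label{thm:main}
For every $q\ge3$ there are $s_0,c,C>0$ such that the following holds for all $s\ge s_0$. In the $(q,s)$-regular ensemble, $d_{\rm s}/n$ converges in probability to
\begin{equation}\label{eq:main}
\hat\alpha=\inf\{\alpha(\bx):\ \bx\text{ admissible},\ \Sigma(\bx)\ge0\},
\end{equation}
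and
\begin{equation}\label{eq:order}
c\,(\alpha^*)^2\le\hat\alpha-\alpha^*\le C(\alpha^*)^2 .
\end{equation}
If $\hat\alpha_J$ denotes the infimum in \eqref{eq:main} when only the finitely many pieces of surplus at most $J$ are used, then
\begin{equation}\label{eq:trunc}
0\le\hat\alpha_J-\hat\alpha\le u^q(Cu)^{J+1}.
\end{equation}
\end{theorem}

The rest of this section contains the first moment estimates. The proof is completed in Section~\ref{sec:existence}.

\subsection{Counting Closures}
\begin{lemma}\label{lem:count}
Let $n_T$ be given for every piece $T$, tree or not. Define $\kappa,\varphi,\chi$ by \eqref{eq:kappa} with $x_T=n_T/n$, and suppose that $\kappa\ge u^q$ and $\varphi\le4u^q$. The expected number of closed sets having $n_T$ pieces of each type $T$ is
\begin{equation}\label{eq:count}
\prod_T\frac{(n^{1-b(T)}W_T)^{n_T}}{n_T!}\;\exp\Big\{n(q-1)\kappa\log\frac\kappa e+n\Theta(\varphi,\chi)+O(\log n)\Big\}.
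\end{equation}
In this range $u^2/2\le\chi\le2u^2$ and
\begin{equation}\label{eq:Theta}
\Theta=O(u^{q+1}),\qquad \partial_\varphi\Theta=O(u),\qquad s\,\partial_\chi\Theta=O(u).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Choose the nodes, then the sockets used by the pieces, and then a bijection between the legs and the sockets of the plain VNs. By Lemma~\ref{lem:structure}, the number of possibilities for $F$ and its edges is
\[
(m)_{\chi m}\,(n)_{\varphi n}\,\frac{(q\kappa n)!}{(\kappa n)!}\prod_T\frac1{n_T!}\left(\frac{(q!)^{v}\prod_a(s)_{d(a)}}{|\mathrm{Aut}\,T|}\right)^{n_T}.
\]
Each occurs with probability $1/(qn)_{q\varphi n}$. The other $qn(\chi-\varphi)$ sockets of $N(F)$ are then joined to a uniformly random subset of the sockets outside $F$, of density $p=(\chi-\varphi)/(1-\varphi)$. The set $F$ is closed if no VN receives more than $q-2$ of them, which has probability $e^{n(1-\varphi)\xi(p)+O(\log n)}$. Stirling's formula gives \eqref{eq:count}.

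Surpluses are nonnegative and a CN has at most two legs, so $s\kappa/2\le\chi\le s\varphi/2$. The minimizer in \eqref{eq:xi} satisfies
\begin{equation}\label{eq:y}
y/(1+y)=p\,(1+O(p^{q-2})).
\end{equation}
Hence $\xi'(p)=q\log\frac{p}{(1-p)y}=O(p^{q-2})$ and $\xi(p)=O(p^{q-1})$. As $p^{q-2}=O(s^{-2})$ and $1/s\le u$, \eqref{eq:Theta} follows.
\end{IEEEproof}

To \emph{flatten} a nontrivial piece $T$ is to replace it with $\ell(T)/2$ trivial pieces. This preserves $\kappa$ and does not increase $\varphi$ or $\alpha(\bx)$. We have $W_{T_0}=q(s-1)/2$ and $x_{T_0}\le q\kappa/2$, so that $W_{T_0}/x_{T_0}\ge u^{2-2q}/8$. By \eqref{eq:Theta} there is thus a constant $C_0$ with the following property. Per unit of $T$ flattened, the sum of $\Theta$ and of the $T_0$ term in \eqref{eq:Sigma} increases by at least $\log(W_T/\bar x_T)$, where
\begin{equation}\label{eq:xbar}
\bar x_T=e^{C_0j(T)}\,W_T\,u^{(q-1)\ell(T)}.
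\end{equation}
In particular, flattening a tree $T$ changes $\Sigma$ at a rate of at least $\log(x_T/\bar x_T)$.

By \eqref{eq:euler} and \eqref{eq:W}, we have $n^{1-b}\bar x_T\le(Cu)^j(u^qn)^{1-b}$. There are at most $C^jj^b$ pieces with given $j\ge1$ and $b$, because each arises from a tree of size $O(j)$ by pairing $2b$ half-edges. Therefore, for $1\le j\le u^qn$,
\begin{equation}\label{eq:sums}
\sum_{j(T)=j,\ b(T)=0}\bar x_T\le u^q(Cu)^j,\qquad \sum_{j(T)=j,\ b(T)\ge1}n^{1-b(T)}\bar x_T\le(Cu)^j .
\end{equation}

\begin{lemma}\label{lem:scale}
There is $c_0>0$ with the following property. Let $\bx$ be admissible, with $\alpha(\bx)\le\alpha<\alpha'\le3u^q$ and $\Sigma(\bx)\ge-c_0(\alpha'-\alpha)$. Then there is an admissible $\bx'$, using no new nontrivial pieces, such that $\alpha(\bx')\le\alpha'$, $\Sigma(\bx')>0$ and $x'_T\le3\bar x_T$ for all $T\ne T_0$.
\end{lemma}
\begin{IEEEproof}
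Flatten until $x_T\le\bar x_T$ for all $T\ne T_0$. This does not decrease $\Sigma$, and afterwards $\varphi=\kappa+O(u^{q+1})$ by \eqref{eq:sums}. Let $\bx'=\theta\bx$ with $\theta=\alpha'/\alpha\le3$. This profile is admissible. By \eqref{eq:euler} a tree piece has at least two legs, so $\sum_Tx_T\le q\kappa/2$. From \eqref{eq:Sigma} and \eqref{eq:Theta},
\[
\Sigma(\theta\bx)/\theta\ge\Sigma(\bx)+\tfrac{q-2}2\,\kappa\log\theta-O(u^{q+1})(\theta-1)\ge\Sigma(\bx)+2c_0(\alpha'-\alpha)
\]
for a suitable $c_0$.
\end{IEEEproof}

Let $\hat G(\alpha)$ be the supremum of $\Sigma(\bx)$ over admissible profiles with $\alpha(\bx)\le\alpha$.

\begin{lemma}\label{lem:first}
Let $2u^q\le\alpha\le3u^q$, and consider the stopping sets with sizes in $[2u^qn,\alpha n]$. For large $n$:
\begin{enumerate}
\item the expected number of their closures is at most $e^{n\hat G(\alpha)+o(n)}+e^{-u^qn}$;
\item their own expected number is at most $e^{n\hat G(\alpha)+Cu^{2q}n}+e^{-u^qn}$.
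\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Count all sets $F$ as in \eqref{eq:first}, with $z=u^{q-1}$, giving a CN with $d\ge1$ edges to $F$ the additional weight $u^{2-d}$. The local polynomial takes the value $1+u^2((1+1/s)^s-1)\le1+2u^2$. Hence
\[
\E\sum_{|F|\le4u^qn}2^{|F|}u^{-j(F)}\le ne^{Cu^qn}.
\]
So the expected number of pairs $S\subseteq F$ with $|F|\le4u^qn$ and $j(F)\ge u^qn/10$ is at most $e^{-u^qn}$. For any other $S$ under consideration, the growth rule stops before the surplus reaches $u^qn/10$. By Lemma~\ref{lem:structure}, its closure then has $\varphi\le4u^q$ and $\kappa\ge u^q$.

Fix $J$, and call a piece \emph{large} if it has a cycle or has surplus above $J$. Flattening the large pieces of the closure gives an admissible profile $\bx'$ with $\alpha(\bx')\le\alpha$. There are $n^{O(1)}$ possibilities for $\bx'$. By the choice of \eqref{eq:xbar}, the quantity \eqref{eq:count} is at most
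\[
e^{n\Sigma(\bx')+O(\log n)}\prod_{T\text{ large}}\frac{(n^{1-b(T)}\bar x_T)^{n_T}}{n_T!}.
\]
By \eqref{eq:sums}, the sum of the last product over all $(n_T)$ is at most $\exp\{nu^q(Cu)^{J+1}+1\}$. Letting $J\to\infty$ proves 1).

For 2), take $J=q-1$. A piece that is not large has one solution, and a large piece has at most $2^{7j(T)}$. The latter factor only changes $C$.
\end{IEEEproof}

\section{Existence of Small Stopping Sets}\label{sec:existence}
Part 2) of Lemma~\ref{lem:first} at $\alpha=\alpha^*$ gives $\hat G(\alpha^*)\ge-Cu^{2q}$. By Lemma~\ref{lem:scale},
\begin{equation}\label{eq:upper}
\hat\alpha\le\alpha^*+O(u^{2q}).
\end{equation}
Fix $\alpha'\in(\hat\alpha,\hat\alpha+u^{2q}]$. Lemma~\ref{lem:scale} provides an admissible profile $\bx$ with $\Sigma(\bx)>0$, $\alpha(\bx)\le\alpha'$ and $x_T\le3\bar x_T$ for $T\neq T_0$. We round each $nx_T$ up to a multiple of $q$, keep the same notation for the rounded values, and write $\alpha=\alpha(\bx)$. By \eqref{eq:Gasym} and \eqref{eq:sums}, we have $u^q\le\alpha\le(e+O(u))u^q$ and $G(\alpha)\le Cu^{2q}$, and for any constant $C$,
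\begin{equation}\label{eq:tame}
\sum_{j(T)\ge i}C^{|T|}x_T=O(u^{q+i}),\qquad i=0,1,2.
\end{equation}

Let $y$ be the minimizer in \eqref{eq:xi} at $p=(\chi-\varphi)/(1-\varphi)$. For $0\le i\le q-2$, fix integers $n_i$ within a bounded distance of $(1-\varphi)n\binom qiy^i/B(y)$, such that $\sum n_i=(1-\varphi)n$ and $\sum in_i=qn(\chi-\varphi)$. Let $Z$ be the number of closed sets $F$ with profile $\bx$ for which exactly $n_i$ VNs outside $F$ have $i$ edges into $N(F)$. Since the $n_i$ are the typical values, Lemma~\ref{lem:count} gives $\E Z=e^{n\Sigma(\bx)+O(\log n)}$, which is exponentially large.

For each such $F$, fix a stopping set $S$ of size $\alpha n$ with $\cl(S)=F$, and let $P\subseteq S$ be the set of plain VNs. For a second set $F'$ we write $S'$ and $P'$. We shall show that $Z>0$ w.h.p.\ by dividing the pairs $(F,F')$ into three ranges of overlap.

\subsection{Large Overlap}
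An \emph{extension} of $F$ is a set $R$ of VNs outside $F$ such that no CN outside $N(F)$ has exactly one edge to $R$. Let $\eta\in(0,1)$ be the constant, depending only on $q$, that is chosen in Lemma~\ref{lem:middle}. Call $F$ \emph{isolated} if it has no extension with $\sqrt n\le|R|\le(1-\eta)\alpha n$. Let $\tilde Z$ be the number of isolated sets among those counted by $Z$.

\begin{lemma}\label{lem:near}
We have $\E\tilde Z=(1-o(1))\E Z$. For each $F$ counted by $\tilde Z$, at most $e^{o(n)}$ of the sets $F'$ counted by $\tilde Z$ satisfy $|S\cap S'|\ge\eta\alpha n$.
\end{lemma}
\begin{IEEEproof}
Condition on the edges of a set $F$ and on $F$ being counted by $Z$. Consider, for each VN outside $F$, the set of its sockets that lead into $N(F)$. These sets are distributed as independent sets, in which a given set of size $i\le q-2$ has probability $y^i/B(y)$, conditioned on an event of probability $n^{-O(1)}$. The other sockets are joined uniformly to the $M=(1-\chi)qn$ sockets of the CNs outside $N(F)$.

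Let $|R|=\rho n$. For $l\le q\rho n$, a uniformly random set of $l$ of these $M$ sockets meets no CN exactly once with probability at most $\Phi(z)^{M/s}z^{-l}/\binom Ml$. With $z=\sqrt{l/(sM)}$, this is at most $n^{O(1)}\zeta^l$, where $\zeta=(1+O(u))\sqrt{s\rho/e}=O(u)$. Since $y=O(u^2)$, the expected number of extensions of size $\rho n$ is at most
\[
n^{O(1)}\left[\frac e\rho\sum_{i=0}^{q-2}\binom qiy^i\zeta^{q-i}\right]^{\rho n}
=n^{O(1)}\left[\Big(\frac\rho{eu^q}\Big)^{(q-2)/2}+O(u)\right]^{\rho n}.
\]
The bracket is at most $1-c$ for $\rho\le(1-\eta)\alpha$. Summing over $\rho n\ge\sqrt n$ proves the first assertion.

Now let $F,F'$ be isolated, with $|S\cap S'|\ge\eta\alpha n$. The sets $R=S'\setminus F$ and $R'=S\setminus F'$ are extensions of $F$ and $F'$ of size at most $(1-\eta)\alpha n$. So both have fewer than $\sqrt n$ elements, and it suffices to show that $F,R,R'$ determine $F'$.

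Let $S''$ be the largest stopping set inside $(F\setminus R')\cup R$. It contains $S'$, and the set $D=S''\setminus F'$ lies in $F\setminus S$. Since $F'$ is closed, each VN of $D$ has at least two edges to CNs outside $N(F')$. Since $S''$ is a stopping set, each of these CNs has at least two edges to $D$. If $D$ were nonempty, its graph would contain a cycle. But $D$ contains no plain VN of $F$, and the pieces of $F$ are trees. Hence $S'\subseteq S''\subseteq F'$, and $F'=\cl(S'')$.
\end{IEEEproof}

\subsection{Intermediate Overlap}
\begin{lemma}\label{lem:middle}
There are constants $\eta$ and $C_1$ such that the expected number of pairs $(F,F')$ counted by $Z^2$ that satisfy $|S\cap S'|<\eta\alpha n$, but violate one of the bounds
\begin{equation}\label{eq:region}
|N(F)\cap N(F')|\le C_1u^{q+2}n,\qquad |P\cap P'|\le C_1u^{q+2}n/\log s ,
\end{equation}
tends to zero.
\end{lemma}
\begin{IEEEproof}
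As $F=\cl(S)$, it is enough to count pairs of stopping sets of size $\alpha n$. Let $|S\cap S'|=\beta n$ and $|N(S)\cap N(S')|=\beta'n$, and put
\[
z=\sff^{-1}(\alpha),\qquad \omega=\min\{\beta/\alpha^2,\ \sqrt{s\beta}/\alpha\}.
\]
Take two independent local stopping sets under $P_z$. Let $K$ be the size of their intersection, and let $A$ be the indicator that both are nonempty. A local set is nonempty with probability $O(u^2)$. It contains a given position with probability $\alpha$, and $i\ge2$ given positions with probability at most $2z^i$. Using $\omega^K\le\sum_i\binom Ki\omega^i$ and $sz^2=O(\alpha)$, we get
\[
\tfrac1s\log\E[\omega^Ke^A]\le\tfrac Cs\,(u^4+s\alpha^2\omega+\alpha^2\omega^2)\le C(u^{q+2}+\beta).
\]
Two bits with mean $\alpha$ that both equal $1$ with probability $\beta$ have mutual information at most $\beta\log(\beta/\alpha^2)+C(\beta+\alpha^2)$. Apply the analogue of \eqref{eq:first} for pairs, Markov's inequality, and $G(\alpha)\le Cu^{2q}$. The expected number of pairs with parameters $\beta,\beta'$ then has exponent at most
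\begin{equation}\label{eq:pairexp}
(q-1)\beta\log(\beta/\alpha^2)-q\beta\log\omega-\beta'+C(u^{q+2}+\beta).
\end{equation}
Note that $s\alpha^2$ is of order $u^{q+2}$. For $\beta\ge s\alpha^2$, \eqref{eq:pairexp} is at most $\frac{q-2}2\beta\log(\beta/\alpha)+C\beta$. This is negative for $\beta\le\eta\alpha$ if $\eta$ is small, and we fix such an $\eta$. For $\beta\le s\alpha^2$, \eqref{eq:pairexp} is at most $-\beta\log(\beta/\alpha^2)-\beta'+Cu^{q+2}$. We may therefore assume that $\beta=O(u^{q+2}/\log s)$ and $\beta'=O(u^{q+2})$, and the expected number of such pairs is at most $e^{Cu^{q+2}n}$. This gives the second bound in \eqref{eq:region}.

It remains to pass from $N(S)\cap N(S')$ to $N(F)\cap N(F')$. By \eqref{eq:tame}, the pieces of surplus at least $2$ contain $O(u^{q+2}n)$ nodes. A piece of $F$ of surplus $1$ has at most one VN outside $S$, and this VN has $q-1$ edges into $N(S)$. Let $D$ be the set of these VNs, less the at most $\beta'n$ of them that are adjacent to $N(S)\cap N(S')$. Define $D'$ likewise. Since $q\ge3$, the sets $D$, $D'$ and $S\cup S'$ are disjoint.

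Put $U=N(S\cup S')$. With $O(u^{q+2}n)$ exceptions, each CN of $N(F)\cap N(F')$ lies in $N(S)\cap N(S')$ or gives rise to a \emph{bridge} in $D\cup D'$. A bridge is either one VN with all its edges into $U$, or two VNs that each have $q-1$ edges into $U$ and whose last edges meet at a CN. Distinct CNs give disjoint bridges. Condition on the edges of $S\cup S'$. The probability that there are $l=\lceil u^{q+2}n\rceil$ disjoint bridges among the other VNs is at most
\[
\frac1{l!}\Big(Cnu^{2q}+Cn^2u^{4q-4}\,\frac sn\Big)^l\le(C/s)^l .
\]
For large $s$ this outweighs $e^{Cu^{q+2}n}$, which gives the first bound in \eqref{eq:region}.
\end{IEEEproof}

\subsection{Small Overlap}
We encode $F$ by coloring the edges of the Tanner graph. An edge has color $0$ if its CN is outside $N(F)$, color $\circ$ if it joins $N(F)$ to a VN outside $F$, and color $*$ if its VN is plain. These three colors are \emph{generic}. For the other edges, fix a model of each piece $T$ with $x_T>0$, choose an isomorphism from each piece of $F$ to its model, and color an edge by its image. These colors are \emph{labels}, and $T_\sigma$ is the model containing the label $\sigma$.

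Each node now carries a word of colors, and the number of nodes carrying each word, up to order, is prescribed. Conversely, every coloring with these counts comes from a set counted by $Z$, because a connected covering of a tree is a copy of that tree. All sets have the same number of colorings.

Let $\mu_V$ and $\mu_C$ be the laws of the randomly ordered word at a random VN and at a random CN, and let $\mu$ be their common one-socket marginal. Thus $\mu(*)=\kappa$ and $\mu(\circ)=\chi-\varphi$, while $\mu(\sigma)=x_{T_\sigma}/q$ for a label $\sigma$. In the same way, a pair of colorings defines an exchangeable coupling $\pi_V$ of $\mu_V$ with itself and an exchangeable coupling $\pi_C$ of $\mu_C$ with itself. They have a common one-socket marginal $\pi$, and \eqref{eq:region} is a condition on $\pi$. We take $C_1$ large enough for it to hold near $\mu^{\otimes2}$. By the method of types, the pairs with given $(\pi_V,\pi_C)$ contribute $e^{-n\cI+O(\log n)}$ to $\E[Z^2]/(\E Z)^2$, where
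\begin{equation}\label{eq:I}
\cI=D(\pi_V\|\mu_V^{\otimes2})+\frac qsD(\pi_C\|\mu_C^{\otimes2})-qD(\pi\|\mu^{\otimes2})
\end{equation}
and $D$ denotes relative entropy.

Let $K_V$ be the transition matrix from the color of one socket to the color of another under $\mu_V$, restricted to the space $L^2_0(\mu)$ of functions of mean zero. Define $K_C$ likewise from $\mu_C$. The next two lemmas are proved in Appendices~\ref{app:entropy} and~\ref{app:laplace}.

\begin{lemma}\label{lem:entropy}
There is $c_{\bx}>0$, depending on $q$, $s$ and the profile but not on $n$, such that for large $n$, \eqref{eq:region} implies
\[
\cI\ge c_{\bx}\big(\|\pi_V-\mu_V^{\otimes2}\|_1^2+\|\pi_C-\mu_C^{\otimes2}\|_1^2\big).
\]
\end{lemma}

\begin{lemma}\label{lem:laplace}
The contribution to $\E[Z^2]/(\E Z)^2$ of the pairs satisfying \eqref{eq:region} converges to the finite limit
\[
\Omega=\det\big(I-(q-1)(s-1)(K_VK_C)^{\otimes2}\big)^{-1/2},
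\]
where $K_V$ and $K_C$ take their limiting values.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}
We use the following form of small subgraph conditioning \cite[Theorem~1]{Janson}. Let $Y\ge0$ and $X_1,X_2,\dots$ be random variables depending on $n$. Suppose that the $X_i$ converge jointly to independent Poisson variables with means $\lambda_i>0$. Suppose that under the law biased by $Y/\E Y$ they converge to independent Poisson variables with means $\lambda_i(1+\delta_i)>0$. If $\sum_i\lambda_i\delta_i^2<\infty$ and $\E[Y^2]/(\E Y)^2\to\exp(\sum_i\lambda_i\delta_i^2)$, then $Y>0$ w.h.p.

Take $Y=\tilde Z$, and let $X_i$ be the number of cycles of length $2i$ in the Tanner graph. By Lemma~\ref{lem:near}, the law biased by $\tilde Z$ is within $o(1)$ in total variation of the law biased by $Z$. Under the latter, the sockets are first colored and are then joined uniformly within each color. The usual computation of factorial moments gives the two Poisson limits, with
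\[
\lambda_i=\frac{((q-1)(s-1))^i}{2i},\qquad \delta_i=\tr\,(K_VK_C)^i .
\]
Here $1+\delta_i$ is the corresponding trace of the unrestricted transition matrices. It is positive because a cycle may be colored $0$ throughout.

Lemmas~\ref{lem:near}, \ref{lem:middle} and \ref{lem:laplace} give $\limsup\E[\tilde Z^2]/(\E\tilde Z)^2\le\Omega$. Conditioning on finitely many $X_i$ and using Fatou's lemma shows that the limit inferior is at least $\exp(\sum_i\lambda_i\delta_i^2)$. In particular, this series converges. The identity
\[
\exp\Big(-2\sum_i\lambda_i\delta_i^2\theta^i\Big)=\det\big(I-\theta(q-1)(s-1)(K_VK_C)^{\otimes2}\big)
\]
holds for small $\theta$, and hence for $\theta=1$ by analyticity and Abel's theorem. So the two bounds agree and $\tilde Z>0$ w.h.p. This gives $d_{\rm s}\le(\alpha'+o(1))n$ w.h.p., where $\alpha'$ is arbitrarily close to $\hat\alpha$.

Conversely, $d_{\rm s}>2u^qn$ w.h.p.\ by Theorem~\ref{thm:gap}. For $2u^q\le\alpha<\hat\alpha$, Lemma~\ref{lem:scale} forces $\hat G(\alpha)<0$. By part 1) of Lemma~\ref{lem:first}, $d_{\rm s}>\alpha n$ w.h.p. This proves the convergence.

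The upper bound in \eqref{eq:order} is \eqref{eq:upper}. For the lower bound, observe that every position of a local stopping set of size at least $3$ is loose. Thus $\theta(\alpha)\ge cu$ on $[\alpha^*,3u^q]$, where also $G'=O(1)$. Hence \eqref{eq:improved} is negative up to $\alpha^*+cu^{2q}$, and Theorem~\ref{thm:gap} holds with $\Delta=cu^{2q}$.

Finally, flattening all copies of a tree $T$ lowers $\Sigma$ by at most $\sup_x\int_0^x\log(\bar x_T/x')\,dx'=\bar x_T$. Do this for all $T$ with $j(T)>J$. Then \eqref{eq:sums} and Lemma~\ref{lem:scale} give \eqref{eq:trunc}. \hfill$\blacksquare$

\begin{corollary}[Stopping distance and minimum distance]
For $q\ge3$ and $s$ sufficiently large in terms of $q$, the minimum distance of a code in the $(q,s)$-regular ensemble is w.h.p.\ at least $(1+cu)\,d_{\rm s}$.
\end{corollary}
\begin{IEEEproof}
The local weight enumerator is at most $\Phi(z)-\binom s3z^3$. By the analogue of \eqref{eq:first} for codewords, the weight spectral shape on $[\alpha^*,3u^q]$ is at most $G(\alpha)-cu^{q+1}$. So w.h.p.\ no codeword has relative weight in $[\alpha^*,\alpha^*+c'u^{q+1}]$. Nonzero codewords of smaller weight are excluded by Theorem~\ref{thm:gap}. It remains to apply \eqref{eq:order}.
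\end{IEEEproof}

\section{Examples}
\begin{example}[Tanner code with $(7,4)$ Hamming CNs]
Let $q=2$ and let all CNs be $(7,4)$ Hamming codes, as in \cite[Example~1]{PFCF}. Here $(q-1)(r-1)=2$, and every set of six positions is a local stopping set under both BD and MAP decoding. Theorem~\ref{thm:gap} therefore applies to both decoders. For instance, the zero $\alpha^*\approx0.01025$ of the BD spectral shape lies strictly below the relative stopping distance of a typical code.
\end{example}

\begin{example}[The first two approximations]
The value $\hat\alpha_0$ involves only the trivial piece. For $q\ge4$, the only piece of surplus $1$ consists of a CN of degree $3$, its three VNs, and $3(q-1)$ further CNs carrying one leg each. It has $v=w=3$, $k=3q-2$, $\ell=3q-3$ and $W_T=\frac q6(s-2)(s-1)^{3q-2}$. Thus $\hat\alpha_1$ is the value of a problem in two variables. For large $s$ it gives $\hat\alpha$ with relative error $O(u^2)$.
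\end{example}

\begin{example}[A piece with two solutions]
Join one VN to $q$ CNs of degree $3$, and give each of the other $2q$ VNs of these CNs another $q-1$ CNs carrying one leg each. This piece has surplus $q$. Its central VN may be included in a solution or omitted. The spectral shape counts both choices, whereas \eqref{eq:main} counts the piece once, at the smaller weight. For this piece $\bar x_T$ is of order $u^{2q}$, which is the order of the gap in \eqref{eq:order}.
\end{example}

\section{Conclusion}
Under the two conditions of Theorem~\ref{thm:gap}, the first zero of the stopping set size spectral shape has been shown to underestimate the stopping distance of check-hybrid GLDPC ensembles by a linear amount. For regular LDPC ensembles with $q\ge3$ and sufficiently large check degree, the relative stopping distance has been shown to converge, and its limit has been determined. Both results also hold for Tanner graphs without parallel edges, since these graphs have probability bounded away from zero. The exact value remains open for small check degrees and for CNs other than single parity-check codes.

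\appendices

\section{Proof of the Entropy Inequality}\label{app:entropy}
We prove Lemma~\ref{lem:entropy}. Colors of the first coloring are written $\sigma$ and those of the second $\tau$. Put
\[
\delta=\pi-\mu^{\otimes2},\qquad L=\pi/\mu^{\otimes2},\qquad H=\mu^{\otimes2}\,(\sqrt L-1)^2,\qquad \epsilon=(\log s)^{-1/2},
\]
\[
Q=\epsilon H(*,*)+\epsilon H(*,\circ)+\sum_{\sigma\text{ label}}\ \sum_{\tau\text{ generic}}\frac{H(\sigma,\tau)}{|T_\sigma|}.
\]
Let $Q'$ be the same quantity with the two colorings exchanged.

\subsection{Blocks}
Cutting the edges whose second color is generic splits the second coloring into \emph{blocks}: plain VNs, VNs outside $F'$, CNs outside $N(F')$, and pieces. Let $x_\cB n$ be the number of blocks of type $\cB$. A block is a tree, with \emph{interior} edges and with \emph{boundary} half-edges.

Let $\mu_\cB$ be the Markov field of first colors on $\cB$ with node marginals $\mu_V$ and $\mu_C$. Let $\pi_\cB$ be the Markov field whose node marginals are the conditional laws, under $\pi_V$ or $\pi_C$, of the first word given the second. These marginals are consistent, because a label occurs in just one VN word and one CN word, and once in each. The relative entropy between Markov fields on a tree is the sum of the node terms minus the sum of the interior edge terms. So \eqref{eq:I} becomes
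\[
\cI=\sum_\cB x_\cB D(\pi_\cB\|\mu_\cB)-q\sum_\sigma\sum_{\tau\text{ generic}}\pi(\sigma,\tau)\log L(\sigma,\tau).
\]
For generic $\tau$ we shall choose a factorization $L=f_Vf_C$. Let $\Pi_\cB$ be the product, over the boundary half-edges of $\cB$, of $f_V$ for those at VNs and of $f_C$ for those at CNs. Let $\tilde\mu_\cB$ be $\mu_\cB$ reweighted by $\Pi_\cB$, and write $\E$ for expectation under $\mu_\cB$. Then
\begin{equation}\label{eq:DV}
\cI=\sum_\cB x_\cB\big[D(\pi_\cB\|\tilde\mu_\cB)-\log\E\Pi_\cB\big]\ge\sum_\cB x_\cB D(\pi_\cB\|\tilde\mu_\cB)+\sum_\cB x_\cB(1-\E\Pi_\cB).
\end{equation}

\subsection{Choice of the Factors}
First let $\sigma$ be generic, and put $\vartheta=\epsilon(\sqrt L-1)/(\sqrt L+1)$. Take $f_V=1+\vartheta$ at $(*,*)$, take $f_C=1+\vartheta$ at $(*,\circ)$, and take $f_C=1$ at all other pairs. Put $\gamma_V=f_V-1$ and $\gamma_C=f_C-1$. Then $\gamma_V+\gamma_C=L-1-\gamma_V\gamma_C$. The last product is at least $\frac\epsilon2(\sqrt L-1)^2$ at the two special pairs and is zero elsewhere.

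Next let $\sigma$ be a label. Removing the edge $\sigma$ splits $T_\sigma$ into two parts. Let $a_V$ be the fraction of the nodes that lie on the CN side, and $a_C=1-a_V$ the fraction on the VN side. With $\beta=1-1/|T_\sigma|$, put
\[
f_V=L^{a_V},\quad f_C=L^{a_C},\quad \gamma_V=\frac{a_V}\beta(L^\beta-1),\quad \gamma_C=\frac{a_C}\beta(L^\beta-1).
\]
The inequality $L^\beta\le(2\beta-1)L+(2-2\beta)\sqrt L$ gives $\gamma_V+\gamma_C\le L-1-(\sqrt L-1)^2/|T_\sigma|$. In all cases, $|\gamma_V|$ and $|\gamma_C|$ are at most $C|L-1|$.

Within a block, call a maximal set of nodes connected by edges whose first color is a label a \emph{patch}. A patch that carries labels is a copy of a subtree of some model. The exponents $a$ of the labeled boundary half-edges at the patch therefore sum to at most $\beta$. By the inequality of arithmetic and geometric means, the product of their factors $f$ is at most $1$ plus the sum of their $\gamma$'s. Consequently
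\begin{equation}\label{eq:expand}
\Pi_\cB\le\sum_{\mathcal J}\prod_{i\in\mathcal J}\gamma_i ,
\end{equation}
where $\mathcal J$ ranges over the sets of boundary half-edges that contain at most one labeled half-edge from each patch.

Since $\sum_\sigma\delta(\sigma,\tau)=0$, the terms with $|\mathcal J|\le1$ contribute at least $qQ/2$ to the last sum in \eqref{eq:DV}. We shall show that the terms with $|\mathcal J|\ge2$ contribute $O(\sqrt\epsilon)(Q+Q')$.

\subsection{Consequences of Small Overlap}
By \eqref{eq:region}, a fraction $O(u^4)$ of the CNs have nonzero words in both colorings. A CN word contains a given label at most once and $*$ at most twice. Only $O(1)$ labels belong to pieces of surplus $1$, and the other labels are controlled by \eqref{eq:tame}. Hence
\begin{equation}\label{eq:mass}
\sum_{\tau\ne0}\Big(\pi(*,\tau)+\sum_{\sigma\text{ label}}|T_\sigma|\,\pi(\sigma,\tau)\Big)=O(u^{q+2}),\qquad \sum_{\sigma\text{ label}}|T_\sigma|\,\mu(\sigma)=O(u^{q+1}).
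\end{equation}
The first bound also holds with $\mu^{\otimes2}$ in place of $\pi$. Moreover, $L(\circ,\circ)=O(1)$ and $L(*,*)=O(\epsilon^2s)$.

Call $*$ and the labels \emph{occupied} colors. Let $u^qX$ be the sum of $|\delta|$ over the pairs in which one color is occupied and the other is generic, and put
\[
Y=u^{-q-2}\sum_{\sigma\text{ label}}\big(|\delta(\sigma,\circ)|+|\delta(\sigma,*)|\big),\qquad \lambda=|\gamma_C(*,\circ)|+|\gamma_C(*,*)|/s .
\]
We have $\delta^2\le2H(\pi+\mu^{\otimes2})$. Together with \eqref{eq:mass} and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:XY}
Y=O(1),\quad u^{q+2}Y^2\le CQ,\qquad X\le1,\quad u^qX^2\le Cu\,(Q+Q').
\end{equation}
Here the entry $\delta(*,0)$ is bounded through $\delta(*,0)=-\sum_{\tau\ne0}\delta(*,\tau)$, and $\delta(0,*)$ is treated symmetrically. The definition of $\vartheta$ and the bound on $L(*,*)$ give
\begin{equation}\label{eq:lambda}
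\lambda\le1,\qquad u^{q+2}\lambda^2\le C\epsilon^2\big(H(*,\circ)+H(*,*)\big)\le C\epsilon Q .
\end{equation}

An occupied color $\sigma$ determines the number $d_\sigma$ of occupied colors in its CN word. Counting the CNs whose first word is nonzero and whose second word is zero gives $-\delta(0,0)=\sum_{\sigma\text{ occupied}}(s/d_\sigma)\,\delta(\sigma,0)$. The margins of $\delta$ vanish, so it follows that
\begin{equation}\label{eq:outout}
|\delta(\sigma,\tau)|\le Cu^2X\ \text{ for }\sigma,\tau\in\{0,\circ\},\qquad \Big|\sum_{\sigma,\tau\in\{0,\circ\}}\delta(\sigma,\tau)\Big|\le u^qX .
\end{equation}

\subsection{Blocks Other Than Pieces}
At a CN outside $N(F')$, the value $\gamma_C$ vanishes for generic $\sigma$, and there is only one patch. So no term with $|\mathcal J|\ge2$ arises. The same is true at a VN block whose first word consists of labels.

For the other VN blocks, both words are plain or lie in $\{0,\circ\}^q$. By \eqref{eq:y}, on $\{0,\circ\}^q$ we have
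\begin{equation}\label{eq:nearprod}
\mu_V\le2\mu^{\otimes q},\qquad \mu_V=(1-\varphi)^{1-q}\mu^{\otimes q}+\nu,\quad \|\nu\|_1=O(u^{2q-2}).
\end{equation}
If both words are plain, the terms with $|\mathcal J|\ge2$ total at most $C\kappa^2\vartheta(*,*)^2\le C\epsilon Q$. If exactly one is plain, the first bound in \eqref{eq:nearprod} shows that they total at most $Cu^qX^2$.

If neither word is plain, then $\gamma_V=L-1$, and we expand both copies of $\mu_V$ by \eqref{eq:nearprod} and use \eqref{eq:outout}. The term with two product measures factorizes over the sockets and is $O(u^{2q}X^2)$. The terms with one factor $\nu$ are $O(u^{2q-2}X^2)$. Since $|L-1|\le C\min\{1,X/u^2\}$ on $\{0,\circ\}^2$, the term with two factors $\nu$ is $O(u^{4q-8}X^2)$. For $q\ge3$ these are all $O(u^qX^2)$. By \eqref{eq:XY}, the blocks of this subsection contribute $O(\epsilon)(Q+Q')$.

\subsection{Pieces}
Let the block be a piece $T$. Its boundary half-edges lie at CNs and have second color $\circ$ or $*$. Only those whose first color is occupied have $\gamma_C\neq0$.

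We first average over the half-edges of first color $*$. Condition on the colors of the interior edges, on the unordered word at each CN, and on the positions of the labels. At each CN, at most two colors $*$ remain to be placed. They are placed uniformly among the remaining boundary half-edges, independently for different CNs. If such a CN carries a leg of $T$, at least $s-2$ half-edges remain, and at most two of them are legs. So for $i=1,2$, the products of $i$ factors $|\gamma_C(*,\cdot)|$ at one CN have total conditional mean at most $(C\lambda)^i$. They vanish unless the first word of the CN is nonzero, which has probability $\chi=O(u^2)$.

Next, let $\Gamma_a$ be the sum of $|\gamma_C|$ over the labeled boundary half-edges at the CN $a$. Then $\E\Gamma_a\le Cu^2Y$. We claim that for $l\ge1$,
\begin{equation}\label{eq:claim}
\E\big[\Gamma_{a_1}\cdots\Gamma_{a_l};\ a_1,\dots,a_l\text{ lie in distinct patches}\big]\le C^{|T|}u^2Y^l .
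\end{equation}

To prove this, fix which VNs of $T$ have a plain first word and which have a first word in $\{0,\circ\}^q$. There are at most $3^{|T|}$ choices, and removing these VNs leaves the patches that contain CNs. The law $\mu_T$ is the product of the Markov fields on these patches and of one factor $\mu_V/\mu^{\otimes q}$ for each removed VN. This factor is $\kappa^{1-q}$ at a plain VN and at most $2$ at the others.

Consider a patch having $p$ edges to plain VNs. These edges must have color $*$. A CN word containing $*$ has exactly two occupied colors. So if one edge of a CN is known to have a given occupied color, a specified other edge has color $*$ with probability at most $1/(s-1)$, and two other edges cannot both have it. Now explore the patch outward from one half-edge.
\begin{itemize}
\item If the patch contains some $a_i$, start from the half-edge counted in $\Gamma_{a_i}$. The patch contributes at most $Cu^2Y(s-1)^{-p}$.
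\item If it contains no $a_i$ and $p\ge1$, start from one of the $p$ edges. It contributes at most $\kappa(s-1)^{1-p}\le Cu^2(s-1)^{-p}$.
\item Any other patch contributes at most $1$.
\end{itemize}
If $g$ of the VNs are plain, the numbers $p$ sum to $qg$. Since $T$ is a tree, at least $(q-1)g+1$ patches are of the first two kinds. The product is therefore at most
\[
C^{|T|}\,u^{-q(q-1)g}\,s^{-qg}\,u^{2(q-1)g+2}\,Y^l=C^{|T|}s^{-g}u^2Y^l ,
\]
which proves \eqref{eq:claim}.

The terms of \eqref{eq:expand} with $|\mathcal J|\ge2$ contain no labeled half-edge, one, or at least two. Since $\lambda\le1$ and $Y=O(1)$, the three cases total at most $C^{|T|}u^2\lambda^2$, $C^{|T|}u^2\lambda Y$ and $C^{|T|}u^2Y^2$. The last case does not arise for $T_0$, which has a single node. By \eqref{eq:tame}, \eqref{eq:XY} and \eqref{eq:lambda}, all pieces together contribute at most
\[
Cu^{q+2}(\lambda^2+\lambda Y+uY^2)\le C\sqrt\epsilon\,Q .
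\]

\subsection{Completion of the Proof}
We have shown that
\[
\cI\ge\sum_\cB x_\cB D(\pi_\cB\|\tilde\mu_\cB)+\frac q2\,Q-C\sqrt\epsilon\,(Q+Q').
\]
Add the same inequality with the colorings exchanged. For $s$ large in terms of $q$ alone, this gives $Q+Q'\le2\cI$ and $\sum_\cB x_\cB D(\pi_\cB\|\tilde\mu_\cB)\le2\cI$.

In this last step, constants may depend on $s$ and on the profile. By \eqref{eq:XY} and \eqref{eq:outout}, $L(\sigma,\tau)-1=O(\sqrt\cI)$ whenever $\tau$ is generic. Hence $\|\tilde\mu_\cB-\mu_\cB\|_1=O(\sqrt\cI)$, and Pinsker's inequality gives $\|\pi_\cB-\mu_\cB\|_1=O(\sqrt\cI)$. Every node of the second coloring lies in a block, so Lemma~\ref{lem:entropy} follows. \hfill$\blacksquare$

\section{Evaluation of the Second Moment}\label{app:laplace}
We prove Lemma~\ref{lem:laplace}. The possible pairs $(\pi_V,\pi_C)$ lie on a translate of a fixed lattice scaled by $1/n$. Near the product point all their entries are positive. There, by Stirling's formula, each contributes $e^{-n\cI}$ times a fixed power of $n$ times a factor bounded above and below. By Lemma~\ref{lem:entropy}, the points at distance more than $R/\sqrt n$ from the product carry a fraction of the total that tends to zero as $R\to\infty$, uniformly for large $n$. It remains to evaluate the central part.

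Color the VN sockets twice, independently and uniformly subject to the prescribed word counts. Let $\Xi_V$ be the matrix of joint color counts minus $qn\mu^{\otimes2}$. Define $\Xi_C$ in the same way from the CN sockets, independently of $\Xi_V$. Define $\Xi$ from two independent uniform colorings of $qn$ sockets in which only the color counts are prescribed. Counting the bijections that respect both colorings shows that the pairs with a given centered count matrix $M$ contribute exactly
\begin{equation}\label{eq:ratio}
\Pr\{\Xi_V=M\}\Pr\{\Xi_C=M\}\big/\Pr\{\Xi=M\}.
\end{equation}

Each of the three matrices is a sum of independent bounded lattice variables, conditioned on the word or color counts. Its component in $L_0^2(\mu)^{\otimes2}$, which determines it, is uncorrelated with those counts. By the local central limit theorem, after division by $\sqrt{qn}$ the three matrices obey Gaussian local limit laws on their respective lattices, with covariances
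\[
A_V=I+(q-1)K_V^{\otimes2},\qquad A_C=I+(s-1)K_C^{\otimes2},\qquad I .
\]

The lattice of $\Xi$ consists of all integer matrices with zero margins. It is generated by the matrices $E(\sigma,\tau)=(\mathbf e_\sigma-\mathbf e_0)\otimes(\mathbf e_\tau-\mathbf e_0)$. We check that it equals the sum $\Lambda$ of the lattices of $\Xi_V$ and $\Xi_C$. If $(\sigma_i)$ and $(\tau_i)$ are both VN words or both CN words, exchanging them with all-zero words shows that $\sum_iE(\sigma_i,\tau_i)\in\Lambda$. The VN word $(\circ,0,\dots,0)$ gives $E(\circ,\tau),E(\sigma,\circ)\in\Lambda$. Two copies of the CN word of $T_0$ sharing exactly one position of color $*$ then give $E(*,*)\in\Lambda$.

Now root each model, and order its labels from the leaves to the root. Each label occurs in a word whose other colors are generic or earlier labels. Each generic color occurs in a purely generic VN word and in a purely generic CN word. Induction on $\tau$ thus gives $E(\sigma,\tau)\in\Lambda$ for generic $\sigma$, and induction on $\sigma$ gives it for all pairs.

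Consequently $\Xi_V-\Xi_C$ obeys a local limit law on the same lattice as $\Xi$, with nonsingular covariance $A_V+A_C$. Given $\Xi_V=\Xi_C$, the scaled common value converges to a centered Gaussian vector $\zeta$ with covariance $A_V(A_V+A_C)^{-1}A_C$. The sum of \eqref{eq:ratio} over the $M$ whose scaled value has norm at most $R$ therefore converges to
\[
\det(A_V+A_C)^{-1/2}\;\E\big[e^{\|\zeta\|^2/2};\ \|\zeta\|\le R\big].
\]
By the first paragraph, this stays bounded as $R\to\infty$, and its limit is the limit of the whole contribution. That limit is
\[
\det(A_V+A_C)^{-1/2}\det\big(I-A_V(A_V+A_C)^{-1}A_C\big)^{-1/2}=\det\big(I-(A_V-I)(A_C-I)\big)^{-1/2}=\Omega .
\]
\hfill$\blacksquare$

\end{document}
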